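# Steering Adam Along Flat Valleys by Duplicating and Deleting Clean Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who can only delete and duplicate genuine samples seems to have little power over an online learner. We show that its power depends on the optimizer. Let the attacker replace $k$ of the $m$ samples in each batch by copies of others. Against SGD or AMSGrad, it can hold a target only if the gradient there is $O(k/m)$ after whitening by the full gradient covariance. Against Adam, the diagonal of that covariance takes its place. We prove that a white-box attacker can move Adam along any path on which each coordinate of the population gradient is at most $ck/m$ standard deviations, and then hold the endpoint for an exponentially long time. The order $k/m$ is optimal, and the delivered samples have the clean distribution on average.

The theorem requires a small learning rate, $\beta_1^2<\beta_2$, a stabilizer below the batch noise, and $k$ at least a constant. Per-sample gradients must be locally Lipschitz, bounded before and after whitening, and have correlations bounded away from $\pm1$. The constants depend on the dimension, but not on the batch size or the condition number. For $\beta_2$ close to one and $m\ge3$, one replacement per batch suffices along paths of stationary points. We obtain clean-data backdoors in logistic regression with collinear features, and arbitrarily large risk in a family of nearly collinear least-squares problems.

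## 1 Introduction

Many deployed models are updated from a stream of data, and whoever filters or replays that stream can influence them. Anonymous (2027) formalize this threat as a Markov decision process (MDP). The attacker deletes and duplicates a few samples in each batch, never alters a feature or a label, and tries to keep the learner near a target. They develop a planning method against stochastic gradient descent (SGD) and bound its gap to the optimal attack.

Such a bound does not tell a defender what the optimal attack achieves. Which targets can be reached and held with a given budget? Can the attack succeed without biasing the data? Does the choice of optimizer matter?

Against SGD, an edit can only add combinations of genuine gradients to the update. In a direction where gradients hardly vary, the force pulling the model back is weak, but so is the attacker. We show that Adam (Kingma & Ba, 2015) loses this protection. Its coordinatewise normalization lets the attacker convert oscillations in directions of large variance into steady motion in any direction, including directions orthogonal to all the data.

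**Main Contributions**

- We prove that Adam can be steered along any path whose standardized gradient is at most $ck/m$, provided $k$ exceeds a constant (Theorem 1). The theorem needs the regularity conditions of Section 3.2, a small stabilizer and a small learning rate. It needs no convexity. With $\beta_2$ near one, a single replacement per batch suffices on stationary paths (Theorem 2).
- We prove a matching necessary condition of order $k/m$ for Adam. For SGD and AMSGrad we prove a stronger one, involving the full covariance (Theorem 3).
- We apply these results to both models studied by Anonymous (2027). In logistic regression with collinear but pairwise non-proportional features, the attacker chooses which minimizer Adam occupies. In a family of least-squares problems, the edited fraction needed for unbounded damage is of order $\sqrt{\lambda_{\min}}$, subject to the same lower bound on $k$.

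## 2 Related Works

Zhang et al. (2020) cast online poisoning as optimal control. Margiotta et al. (2023) compute steady states of linear learners under label perturbations, and Bose et al. (2025) certify the long-run effect of injected samples. Lu et al. (2023) study which targets a one-shot attacker can induce by cancelling the gradient. Our necessary condition for SGD is an online version of that argument.

Among attacks that use only genuine data, Carreau et al. (2025) delete and replicate observations to shift a Bayesian posterior. Shumailov et al. (2021) show experimentally that choosing batches of clean examples can plant backdoors. Our action set is that of Anonymous (2027).

We build on two known facts about adaptive methods. Their iterates can leave the span of the gradients (Wilson et al., 2017; Karimireddy et al., 2019). Also, Adam gives too little weight to infrequent large gradients, which is the mechanism behind the counterexamples of Reddi et al. (2018). Our large-budget attack borrows that mechanism. Those counterexamples choose the losses, whereas our attacker faces a given distribution and must reach a prescribed point in $\mathbb R^d$. Taking $\beta_2$ near one restores convergence guarantees on clean data (Zhang et al., 2022), and Theorem 2 shows that it does not prevent steering. The response defined in Section 3.4 is, up to sign, the Adam vector field of Dereich & Jentzen (2024) for edited batches. We know of no earlier steering theorem for Adam under clean-data edits.

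## 3 Methodology

Section 3.1 states the attacker's problem and Section 3.2 describes the victim. Section 3.3 introduces the basic edit. Section 3.4 reduces steering to a condition at a single parameter value.

### 3.1 MDP Formulation

At time $t$ the environment draws $z_{t,1},\dots,z_{t,m}$ independently from $\mathcal P$. The attacker knows $\mathcal P$ and the learning algorithm, observes the batch and the parameter $\theta_t\in\mathbb R^d$, and chooses multiplicities from

$$\mathcal A=\Big\{a\in\{0,\dots,L\}^m:\ \textstyle\sum_j a_j=m,\ \|a-\mathbf 1\|_1\le 2k\Big\},\qquad L\ge2,\quad 1\le k\le m/2 .$$

We keep these hard constraints and charge no further penalty for edits. Write $\eta$ for the learning rate and $\theta^\dagger$ for the target. Our attacks meet a strong notion of success, and our impossibility results exclude a weak one.

**Definition 1.** Let $\Gamma$ be a continuous path from $\theta_0$ to $\theta^\dagger$. The attacker *steers* the victim along $\Gamma$ if, for every $\delta>0$, there are $c',C'>0$ such that for all sufficiently small $\eta$ some policy has both of the following properties.

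1. With probability at least $1-e^{-c'/\eta}$, the iterates stay within $\delta$ of $\Gamma$ until time $e^{c'/\eta}$, and $\|\theta_t-\theta^\dagger\|\le\delta$ for $C'/\eta\le t\le e^{c'/\eta}$.
2. For every $T\ge1$ and every measurable $\varphi$ with $|\varphi|\le1$,
$$\mathbb E\Big|\frac1{mT}\sum_{t<T}\sum_j a_{t,j}\varphi(z_{t,j})-\mathbb E_{\mathcal P}\varphi\Big|\le\frac{C'}{\sqrt T}.$$

The second property says that averages over the delivered data converge to their clean values at the usual rate. A test that looks for duplicates or temporal patterns could still notice the attack.

**Definition 2.** The attacker *captures* $\theta^\dagger$ if there is a compact set $\Theta$ with the following property. For every $\delta>0$ and all sufficiently small $\eta$, some policy ensures with probability at least $1/2$ that $\theta_t\in\Theta$ for $t\le T:=\lceil\eta^{-2}\rceil$ and $\|\theta_t-\theta^\dagger\|\le\delta$ for $T/2\le t\le T$.

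Steering to $\theta^\dagger$ implies capturing it.

### 3.2 Victim's Learning Model

Let $f(\theta,z)$ be the gradient of the loss on sample $z$, and let $G_t=\frac1m\sum_j a_{t,j}f(\theta_t,z_{t,j})$. With coordinatewise operations and $M_{-1}=V_{-1}=0$, Adam computes

$$M_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)G_t^2,\qquad \theta_{t+1}=\theta_t-\eta\frac{M_t}{\sqrt{V_t}+\epsilon}.$$

We assume $0\le\beta_1<\sqrt{\beta_2}<1$ and $\epsilon>0$. The usual bias correction changes the updates by geometrically decaying amounts, and the results hold with or without it. AMSGrad (Reddi et al., 2018) replaces $V_t$ in the denominator by $\max_{s\le t}V_s$. SGD with momentum replaces the denominator by $1$, and $\beta_1=0$ then gives plain SGD.

**Assumption 1.** *On every compact set of parameters, $f$ is bounded and Lipschitz in $\theta$, uniformly in $z$.*

This assumption is in force throughout. At a given $\theta$, let $g$ and $\Sigma$ be the mean and covariance of $f(\theta,z)$. Put $\sigma_i^2=\Sigma_{ii}$ and $r=\operatorname{rank}\Sigma$. We can write

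$$f_i(\theta,z)=g_i+\sigma_i\langle h_i,\zeta(z)\rangle ,$$

where the *whitened gradient* $\zeta\in\mathbb R^r$ has mean zero and identity covariance, and the $h_i$ are unit vectors. The correlation of coordinates $i$ and $j$ is $\langle h_i,h_j\rangle$.

**Assumption 2** (regularity at $\theta$). *All $\sigma_i$ are positive, $\|\zeta\|\le K$ almost surely, and $1-\langle h_i,h_j\rangle^2\ge\chi$ for $i\ne j$, where $0<\chi\le1$.*

This allows $\Sigma$ to be singular, even of rank two. Some condition on pairs is needed: if $f_i\equiv f_j$, then Adam never changes $\theta_i-\theta_j$.

### 3.3 Tilting a Batch

Fix $\theta$ and group the first $2k$ samples into $k$ pairs. Choose a *tilt* $\tau\in\mathbb R^r$ with $\|\tau\|\le1/(2K)$, which may depend on the other $m-2k$ samples. In a pair with whitened gradients $\zeta,\zeta'$, select the first sample with probability $\frac12+\frac12\langle\tau,\zeta-\zeta'\rangle$ and otherwise the second. Duplicate the selected sample and delete its partner.

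Given the unpaired samples, the selected samples are independent with density $1+\langle\tau,\zeta\rangle$ relative to $\mathcal P$. Their whitened gradients therefore have mean $\tau$. Define

$$\alpha=\frac{k}{\sqrt m},\qquad b_i=\frac{\sqrt m\,g_i}{\sigma_i},\qquad \epsilon_i=\frac{\sqrt m\,\epsilon}{\sigma_i}.$$

The standardized gradient of the edited batch is

$$X_i:=\frac{\sqrt m\,G_i}{\sigma_i}=b_i+\Big\langle h_i,\ \frac1{\sqrt m}\sum_{j>2k}\zeta_j+2\alpha\tau+\nu\Big\rangle,\qquad \mathbb E\|\nu\|^2\le\frac{4K^2k}{m}, \tag{1}$$

where $\nu$ collects the centered contributions of the selected samples. The expected empirical distribution of the edited batch has density $1+\frac{2k}{m}\langle\mathbb E\tau,\zeta\rangle$.

### 3.4 From Local Responses to Steering

For a real sequence $x=(x_0,x_1,\dots)$, with the most recent entry first, let

$$\|x\|_\beta^2=(1-\beta_2)\sum_j\beta_2^jx_j^2,\qquad \mu(x)=(1-\beta_1)\sum_j\beta_1^jx_j,\qquad u_\epsilon(x)=\frac{\mu(x)}{\|x\|_\beta+\epsilon}.$$

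Each coordinate of Adam moves by $-\eta u_\epsilon(x)$, where $x$ is its gradient history. Note that $u_\epsilon(x)=u_{s\epsilon}(sx)$ for $s>0$.

A *rule* $\pi$ is a randomized map from batches to $\mathcal A$. Its *response* $F(\theta,\pi)\in\mathbb R^d$ has $i$-th entry $\mathbb Eu_\epsilon(x)$, where $x$ consists of independent copies of the edited gradient $G_i$ at $\theta$. A *cycle* is a finite list of rules, and its response is the average of theirs. It is *balanced* if the expected empirical distribution of the edited batch, averaged over the list, equals $\mathcal P$. A cycle of tilts is balanced when the vectors $\mathbb E\tau$ sum to zero.

**Proposition 1.** *Suppose that for every $\theta\in\Gamma$ and every unit vector $w$, some balanced cycle $\pi$ has $\langle w,F(\theta,\pi)\rangle>0$. Then the attacker steers Adam along $\Gamma$.*

Appendix A.2 proves this using the following policy.

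**Algorithm 1** (Steering by balanced cycles). Start a reference point at $p=\theta_0$, and repeat while the current parameter satisfies $\|\theta-p\|\le\delta/2$:

1. Let $w$ be the direction of $\theta-p$, chosen arbitrarily if $\theta=p$.
2. From a fixed finite family, choose the cycle maximizing $\langle w,F(\theta,\cdot)\rangle$.
3. Play its rules in succession, for equal shares of the next $n$ batches.
4. Advance $p$ slowly along the path, stopping at $\theta^\dagger$.

If the loop ends, leave all later batches unedited.

A balanced cycle does not change the average gradient, so it does not change the mean update of SGD at a given $\theta$. Adam instead responds to a strong constant tilt $\tau$ with approximately the sign pattern $(\operatorname{sign}\langle h_j,\tau\rangle)_j$. Two tilts on opposite sides of the hyperplane $h_i^\perp$ can have patterns that differ only in position $i$. Playing one against the other moves coordinate $i$ alone. When $k\ll\sqrt m$, sampling noise determines the signs, and we use the nonlinearity of Adam's response to that noise.

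## 4 Theoretical Analysis

Our main result covers all momentum parameters allowed in Section 3.2.

**Theorem 1.** *There are $c>0$ and $k_0$, depending only on $(d,K,\chi,\beta_1,\beta_2)$, with the following property. Let $k_0\le k\le m/2$. Suppose that at every point of a path $\Gamma$ from $\theta_0$ to $\theta^\dagger$, Assumption 2 holds, $\epsilon\le\min_i\sigma_i/\sqrt m$, and*

$$\max_i\frac{|g_i|}{\sigma_i}\le c\,\frac km .$$

*Then the attacker steers Adam along $\Gamma$.*

*Proof.* Appendix A.3. □

The constants do not involve the smallest eigenvalue of $\Sigma$ or the length of $\Gamma$. On a path of stationary points, a fixed number of replacements suffices however large the batch is. That number falls to one when Adam has a long memory.

**Theorem 2.** *Let $k=1$ and $m\ge3$, and fix $\beta_1$ and $\epsilon$. Suppose that at every point of $\Gamma$ we have $g=0$, all $\sigma_i>0$, and no two gradient coordinates have correlation $\pm1$. Then for every $\beta_2$ sufficiently close to one, the attacker steers Adam along $\Gamma$.*

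*Proof.* Appendix A.4. □

The next theorem limits every attack, balanced or not. Its proof also applies to an attacker who sees all future batches.

**Theorem 3.** *Suppose the attacker captures $\theta^\dagger$, and that $\|\zeta\|\le K$ there. The following hold at $\theta^\dagger$.*

*(a) If the victim uses Adam with $\epsilon\le\min_i\sigma_i/\sqrt m$, then $\max_i|g_i|/\sigma_i\le Ck/m$, where $C$ depends only on $(K,\beta_1,\beta_2)$.*

*(b) If the victim uses SGD, with or without momentum, or AMSGrad, then $g=\Sigma^{1/2}v$ for some $v$ with $\|v\|\le2Kk/m$.*

*Proof.* Appendix A.5. □

By part (a), the condition that suffices along a path in Theorem 1 is necessary at its endpoint, up to a constant. Part (b) is much more restrictive when $\Sigma$ is badly conditioned, as the next section shows.

## 5 Applications

### 5.1 Logistic Regression

**Corollary 1.** *Consider logistic regression with bounded features that span a proper subspace $\mathcal V\subset\mathbb R^d$. Assume that no feature is almost surely a multiple of another. Let $\theta_0$ minimize the population loss. The attacker steers Adam to every $\theta^\dagger\in\theta_0+\mathcal V^\perp$ in either of these cases:*

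- *$k=1$, $m\ge3$, and $\beta_2$ is sufficiently close to one;*
- *$k\ge k_0$ and $\epsilon\le\min_i\sigma_i/\sqrt m$, where $k_0$ does not depend on $m$ or $\theta^\dagger$.*

*Against SGD, with or without momentum, no such target other than $\theta_0$ can be captured.*

*Proof.* Appendix A.6. □

All these targets make the same predictions on clean inputs. Now take any trigger inputs whose projections on $\mathcal V^\perp$ are linearly independent. Solving a linear system gives a target that assigns them any desired logits. For instance, a model with an intercept and a one-hot categorical variable has collinear features, and the attacker decides its prediction on an unseen category encoded by zeros.

### 5.2 Linear Regression

Let $x=H^{1/2}\tilde x$ and $y=\langle\theta^\star,x\rangle+\xi$, where $\xi$ and the coordinates of $\tilde x$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Assume $H\succ0$, $H_{ii}=1$, and $|H_{ij}|\le0.9$ for $i\ne j$. The loss is half the squared error. The mean squared error is $R(\theta)=1+\|H^{1/2}(\theta-\theta^\star)\|^2$.

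**Corollary 2.** *Let $\theta_0=\theta^\star$ and $\epsilon\le1/(2\sqrt m)$. There are positive $c,C,k_0$, depending only on $(d,\beta_1,\beta_2)$, such that the following hold.*

*(a) If $k\ge k_0$, the attacker steers Adam to every $\theta^\dagger$ for which $\theta^\dagger-\theta^\star$ lies in the span of the eigenvectors of $H$ with eigenvalue at most $c(k/m)^2$.*

*(b) If $\lambda_{\min}(H)\ge C(k/m)^2$, every target captured against Adam has $R\le2$.*

*(c) If $k/m\le c$, every target captured against SGD or AMSGrad has $R\le1+C(k/m)^2$, whatever the value of $\lambda_{\min}(H)$.*

*Proof.* Appendix A.6. □

For $k\ge k_0$, the edited fraction at which Adam can be held at arbitrarily large risk is therefore of order $\sqrt{\lambda_{\min}(H)}$. Three features with pairwise correlation $-(1-\lambda)/2$ have $\lambda_{\min}=\lambda$. For large $m$ and small enough $\lambda$, the same small fraction of edits sustains unbounded damage against Adam and almost none against SGD.

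## 6 Conclusion

For the regular models considered here, deletion and duplication are enough to move Adam through any sufficiently flat region without biasing the data on average. The required flatness is of order $k/m$. Taking $\beta_2$ near one does not remove the vulnerability. The running maximum in AMSGrad restores the same necessary condition that protects SGD.

The results are asymptotic in the learning rate and assume a known data distribution. We have not optimized the dependence of $c$ and $k_0$ on the dimension, analyzed weight decay, or run experiments. Determining the best dependence on the dimension is the main open problem.

## A Appendix

### A.1 Preliminary Estimates

**Lemma 1.** *There is $C=C(\beta_1,\beta_2)$ such that, for all $\epsilon>0$ and all sequences of finite norm, $|u_\epsilon|\le C$ and*

$$|u_\epsilon(x')-u_\epsilon(x)|\le C\,\frac{\|x'-x\|_\beta}{\|x\|_\beta+\epsilon}. \tag{2}$$

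*If $x\ne0$ and $\rho=\|x'-x\|_\beta/\|x\|_\beta$, the derivative $Du_\epsilon(x)$ has norm at most $C/\|x\|_\beta$, and*

$$|u_\epsilon(x')-u_\epsilon(x)-Du_\epsilon(x)[x'-x]|\le C\min\{\rho,\rho^2\}. \tag{3}$$

*Proof.* Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|\mu(x)|\le C\|x\|_\beta$. This bounds $u_\epsilon$. Inequality (2) follows from the identity

$$u_\epsilon(x')-u_\epsilon(x)=\frac{\mu(x'-x)-u_\epsilon(x')(\|x'\|_\beta-\|x\|_\beta)}{\|x\|_\beta+\epsilon}.$$

The first two derivatives of the Hilbert norm are bounded by $1$ and $1/\|x\|_\beta$. Those of $u_\epsilon$ are therefore bounded by $C/\|x\|_\beta$ and $C/\|x\|_\beta^2$. Taylor's theorem gives (3) for $\rho\le1/2$. For $\rho>1/2$, use (2) and the bound on $Du_\epsilon$. □

Let $\mathbf Y$ be a sequence of independent standard normals, and let $b+\mathbf Y$ denote its entrywise shift by $b\in\mathbb R$. Then

$$\mathbb E\|b+\mathbf Y\|_\beta^{-2}\le\frac{C(\beta_2)}{1+b^2}, \tag{4}$$

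and this remains true if one entry is replaced by zero. Indeed, the squared norm is at least $(1-\beta_2)\beta_2^3\|Z\|^2$ with $Z\sim N((b,b,b),I_3)$. The function $\|z\|^{-2}$ is locally integrable in $\mathbb R^3$, which gives a bound uniform in $b$. For $|b|\ge1$, the region $\|z\|\ge|b|/2$ contributes at most $4/b^2$ to $\mathbb E\|Z\|^{-2}$, and its complement contributes $O(|b|e^{-b^2/2})$.

We use one external result, which follows from the Wasserstein central limit theorem of Bonis (2020).

**Gaussian coupling.** *Let $\zeta_1,\dots,\zeta_n\in\mathbb R^r$ be i.i.d., centered, with identity covariance and $\|\zeta_j\|\le K$. Then $n^{-1/2}\sum_j\zeta_j$ can be coupled with a standard Gaussian vector at $L^2$ distance at most $C(r,K)/\sqrt n$.*

### A.2 Proof of Proposition 1

Constants in this proof may depend on everything except $\eta$. It suffices to treat small $\delta$.

By (2) and Assumption 1, $F(\cdot,\pi)$ is continuous for each fixed cycle $\pi$. Compactness gives a finite family of balanced cycles and $c_1>0$ with the following property, once $\delta$ is small. For every $\theta$ within $\delta$ of $\Gamma$ and every unit $w$, some member has $\langle w,F(\theta,\pi)\rangle\ge2c_1$.

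Consider a block of $n$ steps, where $n$ is a multiple of all cycle lengths, and suppose the iterates have so far stayed within $\delta$ of $\Gamma$. All gradients are then bounded, and each step has length $O(\eta)$. By (2), freezing the parameter during the block changes each normalized update by $O(\eta n)$. Also by (2), the history before a change of rule affects the normalized update $j$ steps later by $O(\beta_2^{j/2})$. These last errors, and those from bias correction, are summable. Hence

$$\mathbb E[\theta_{t+n}-\theta_t\mid\text{past}]=-\eta n\big(F(\theta_t,\pi)+O(1/n+\eta n)\big),$$

with an implied constant independent of $n$. Fix $n$ large and then take $\eta$ small, so that the error term has norm at most $c_1$.

Choose a polygonal path within $\delta/4$ of $\Gamma$ with the same endpoints. In Algorithm 1, advance $p$ along it by $c_1\eta n/2$ per block. It reaches $\theta^\dagger$ after $O(1/\eta)$ steps.

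Let $D_j=\|\theta-p\|$ at the start of block $j$. Until $D_j$ exceeds $\delta/2$, the iterates remain within $\delta$ of $\Gamma$ and $|D_{j+1}-D_j|\le C\eta$. When $\delta/4\le D_j\le\delta/2$, expanding the norm gives

$$\mathbb E[D_{j+1}-D_j\mid\text{past}]\le-c_1\eta n/2+O(\eta^2)\le-c_2\eta .$$

We apply the exponential drift argument of Hajek (1982). For a small constant $s>0$, the variable $Z_j=e^{sD_j/\eta}$ satisfies

$$\mathbb E[Z_{j+1}\mid\text{past}]\le Z_j+Ce^{s\delta/(4\eta)}$$

as long as $D_j\le\delta/2$. For $D_j\ge\delta/4$ this follows from $e^x\le1+x+x^2$ on $[-1,1]$. For $D_j<\delta/4$ it follows from the bound on increments. By Markov's inequality for the stopped process, the probability that $D_j$ exceeds $\delta/2$ within $J$ blocks is at most $C(J+1)e^{-s\delta/(4\eta)}$. This proves property 1 of Definition 1.

For property 2, balance implies that the sum of $a_{t,j}(\varphi(z_{t,j})-\mathbb E\varphi)$ over a complete block has conditional mean zero. The same holds for unedited blocks. These sums are bounded martingale differences, so their total has $L^2$ norm $O(\sqrt T)$. An incomplete block adds $O(1)$. □

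### A.3 Proof of Theorem 1

Constants now depend only on $(d,K,\chi,\beta_1,\beta_2)$. Fix $\theta\in\Gamma$ and a unit vector $w$. The hypotheses say that $\|b\|_\infty\le c\alpha$ and $\epsilon_i\le1$. By scaling, $F_i$ is the mean of $u_{\epsilon_i}$ on independent copies of $X_i$ from (1). We verify the condition of Proposition 1 in three ranges of $\alpha$.

**Case 1: large budgets.** Choose $i$ with $|w_i|\ge d^{-1/2}$. For $j\ne i$, let $p_j$ be the projection of $h_j$ on $h_i^\perp$, so that $\|p_j\|^2\ge\chi$. Following Bang (1951), choose signs $s_j$ maximizing the norm of $v=\sum_{j\ne i}s_jp_j$. Flipping one sign cannot increase the norm, so

$$s_j\langle h_j,v\rangle=s_j\langle p_j,v\rangle\ge\|p_j\|^2\ge\chi .$$

Put $\tau^\pm=(v\pm\frac\chi2h_i)/(4Kd)$. Then $\|2\tau^\pm\|\le1/(2K)$, and $|\langle h_j,\tau^\pm\rangle|\ge\chi/(8Kd)$ for every $j$. The sign patterns of $\tau^+$ and $\tau^-$ agree except in position $i$, where they are $+1$ and $-1$.

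Consider the balanced cycle of constant tilts

$$\tau^+,\quad\tau^+,\quad-2\tau^+,\quad-\tau^-,\quad-\tau^-,\quad2\tau^- .$$

Its six sign patterns average to $e_i/3$, where $e_i$ is the $i$-th coordinate vector. For each tilt $\tau$ in the list, (1) shows that $X_j$ is within $|b_j|+1+2K$ of $2\alpha\langle h_j,\tau\rangle$ in $L^2$. A constant sequence with value $x$ has $u_{\epsilon_j}=x/(|x|+\epsilon_j)$. Applying (2) at that sequence gives

$$|F_j-\operatorname{sign}\langle h_j,\tau\rangle|\le C(1+\|b\|_\infty)/\alpha\le C/\alpha+Cc .$$

The same estimate holds when all tilts are negated. One of the two cycles therefore has $\langle w,F\rangle\ge1/(3\sqrt d)-C/\alpha-Cc$. This is positive if $c$ is small and $\alpha\ge\alpha_1$ for a large constant $\alpha_1$.

**Case 2: small budgets.** Let $\alpha\le\alpha_0$, where $\alpha_0\le1/4$ is chosen below. Then $m-2k\ge m/2$.

*Step 1: the influence of one gradient.* Let $\mathbf Y$ be a standard Gaussian sequence, and let $W_j$ be its squared norm with entry $j$ removed. For $e\in[0,1]$ define

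$$\Psi_e(x)=\sum_{j\ge0}\mathbb E[u_e(\mathbf Y)\mid \mathbf Y_j=x]=\sum_{j\ge0}(1-\beta_1)\beta_1^j\,\mathbb E\frac{x}{\sqrt{(1-\beta_2)\beta_2^jx^2+W_j}+e}.$$

The second equality holds because the other entries of the numerator average to zero by symmetry.

The fraction is at most $((1-\beta_2)\beta_2^j)^{-1/2}$ in absolute value. Writing $\varrho$ for the square root, its derivative is $(W_j/\varrho+e)/(\varrho+e)^2\le W_j^{-1/2}$. Its second derivative is at most $3/W_j$ in absolute value. By (4) and $\beta_1<\sqrt{\beta_2}$, the functions $\Psi_e,\Psi_e',\Psi_e''$ are bounded uniformly in $e$.

The function $\Psi_e$ is bounded, odd and nonzero, so it is not a polynomial. It is continuous in $e$ as an element of $L^2(N(0,1))$, by dominated convergence. For each $n_0$, its distance from the polynomials of degree below $n_0$ is therefore bounded away from zero on $e\in[0,1]$.

Suppose the pairs $(\mathbf Y_j,\mathbf U_j)$ are i.i.d. and $\mathbf U_j$ is bounded. Conditioning the $j$-th term on the $j$-th pair gives, for $e>0$,

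$$\mathbb E\,Du_e(\mathbf Y)[\mathbf U]=\sum_j\mathbb E[\partial_ju_e(\mathbf Y)\,\mathbf U_j]=\mathbb E[\Psi_e'(\mathbf Y_0)\,\mathbf U_0]. \tag{5}$$

Lemma 1 and (4) justify exchanging the sum, the derivative and the expectation.

*Step 2: no direction is lost.* Let $Y\sim N(0,I_r)$ and $Y_i=\langle h_i,Y\rangle$. Define

$$\Phi(y)=\sum_iw_i\Psi_{\epsilon_i}(\langle h_i,y\rangle).$$

Expand $\Psi_{\epsilon_i}=\sum_n\psi_{i,n}\mathrm{He}_n$ in orthonormal Hermite polynomials. The degree-$n$ component $\Phi_n$ of $\Phi$ satisfies

$$\mathbb E\Phi_n(Y)^2=\sum_{i,j}w_i\psi_{i,n}\,w_j\psi_{j,n}\,\langle h_i,h_j\rangle^n .$$

Choose $n_0\ge2$ with $d(1-\chi)^{n_0/2}\le1/2$. For $n\ge n_0$, diagonal dominance gives $(\langle h_i,h_j\rangle^n)_{ij}\succeq I/2$. Consequently, by Step 1,

$$\mathbb E\|\nabla\Phi(Y)-\mathbb E\nabla\Phi(Y)\|^2=\sum_{n\ge2}n\,\mathbb E\Phi_n(Y)^2\ge\sum_iw_i^2\sum_{n\ge n_0}\psi_{i,n}^2\ge c_3>0. \tag{6}$$

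This bound holds even when $\sum_iw_ih_i=0$.

*Step 3: the attack.* Set $v(y)=c_4(\nabla\Phi(y)-\mathbb E\nabla\Phi(Y))$, with the constant $c_4>0$ chosen so that $\|v\|\le1/(4K)$. The function $v$ is $C$-Lipschitz and $\mathbb Ev(Y)=0$. Let $S=(m-2k)^{-1/2}\sum_{j>2k}\zeta_j$ and use the tilt

$$\tau=v(S)-\mathbb Ev(S).$$

This single rule is feasible and balanced.

Couple $S$ with $Y$ at $L^2$ distance $C/\sqrt m$. Then $\|\mathbb Ev(S)\|\le C/\sqrt m$, and (1) becomes

$$X_i=Y_i+2\alpha U_i+E_i,\qquad U_i=\langle h_i,v(Y)\rangle,\qquad \|E_i\|_{L^2}\le|b_i|+C\sqrt{k/m}.$$

Fix $i$, and form sequences $\mathbf X,\mathbf Y,\mathbf U,\mathbf E$ from independent copies of $(X_i,Y_i,U_i,E_i)$. If $\rho\le\rho_1+\rho_2$ with $\rho_1,\rho_2\ge0$, then $\min\{\rho,\rho^2\}\le4\rho_1^2+2\rho_2$. Lemma 1 thus gives

$$\big|u_{\epsilon_i}(\mathbf X)-u_{\epsilon_i}(\mathbf Y)-2\alpha Du_{\epsilon_i}(\mathbf Y)[\mathbf U]\big|\le\frac{C\alpha^2}{\|\mathbf Y\|_\beta^2}+\frac{C\|\mathbf E\|_\beta}{\|\mathbf Y\|_\beta}.$$

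By symmetry $\mathbb Eu_{\epsilon_i}(\mathbf Y)=0$. Taking expectations and using (4), (5) and Cauchy–Schwarz, we obtain

$$F_i=2\alpha\,\mathbb E[\Psi_{\epsilon_i}'(Y_i)U_i]+O\big(\alpha^2+|b_i|+\sqrt{k/m}\big).$$

Multiply by $w_i$ and sum. The main terms add up to $2\alpha\,\mathbb E\langle\nabla\Phi(Y),v(Y)\rangle$, which is at least $2\alpha c_3c_4$ by (6). Since $\sqrt{k/m}=\alpha/\sqrt k$,

$$\langle w,F\rangle\ge\alpha\big(2c_3c_4-C\alpha-Cc-C/\sqrt k\big).$$

This is positive if $\alpha_0$ and $c$ are small and $k\ge k_1$ for a large constant $k_1$.

**Case 3: intermediate budgets.** If $\alpha_0<\alpha<\alpha_1$, use only $k'=\lfloor\alpha_0\sqrt m\rfloor$ pairs. Since $m\ge2k_0$, a large enough $k_0\ge k_1$ ensures $k'\ge k_1$ and $k'\ge\alpha_0k/(2\alpha_1)$. After reducing $c$ by the factor $\alpha_0/(2\alpha_1)$, Case 2 applies with $k'$.

Proposition 1 now completes the proof. □

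### A.4 Proof of Theorem 2

For a rule, define $F_i^\infty=\mathbb EG_i/(\sqrt{\mathbb EG_i^2}+\epsilon)$. For an i.i.d. bounded sequence $x$, the variance of $\|x\|_\beta^2$ is $O(1-\beta_2)$. Also $\mu(x)$ is bounded and has mean $\mathbb Ex_0$. Hence $F\to F^\infty$ as $\beta_2\to1$, uniformly over rules and $\theta\in\Gamma$. The limit is continuous in $\theta$. By compactness, it suffices to find, for each $\theta\in\Gamma$ and unit $w$, a balanced cycle with $\langle w,F^\infty\rangle>0$.

At a fixed $\theta$, Assumption 1 makes $\zeta$ bounded. For $v\in\mathbb R^r$ let $Q(v)=\mathbb E[\langle v,\zeta\rangle\zeta\zeta^\top]$. For small $v$ and a small symmetric matrix $N$, edit the first two samples with the tilt

$$\tau=v+(N-Q(v))\zeta_3 .$$

Then $\mathbb E\tau=v$, and the whitened gradient $\zeta_*$ of the selected sample satisfies

$$\mathbb E\zeta_*=v,\qquad\mathbb E\zeta_*\zeta_*^\top=I+Q(v),\qquad\mathbb E\zeta_*\zeta_3^\top=N-Q(v).$$

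So $2\zeta_*+\sum_{j\ge3}\zeta_j$ has mean $2v$ and second moment $(m+2)I+4N$. As $g=0$,

$$F_i^\infty=2\langle h_i,v\rangle\,q_i(h_i^\top Nh_i),\qquad q_i(x)=\frac1{\sqrt{m+2+4x}+m\epsilon/\sigma_i}.$$

Choose a small $v$ with all $\langle h_i,v\rangle\ne0$. The matrices $h_ih_i^\top$ are distinct, so there is $N_0\succ0$ for which the positive numbers $x_i=h_i^\top N_0h_i$ are distinct. For small $s$, the cycle with parameters $(v,sN_0)$ and $(-v,0)$ is balanced and has

$$\langle w,F^\infty\rangle=\sum_iw_i\langle h_i,v\rangle\big(q_i(sx_i)-q_i(0)\big).$$

Let $x_*$ be the largest $x_i$ with $w_i\ne0$. The right side is analytic for $s>-(m+2)/(4x_*)$. At that endpoint the derivative of exactly one term diverges, so the function is not identically zero. It is therefore nonzero for some arbitrarily small $s$. Replacing $v$ by $-v$ if necessary makes it positive. □

### A.5 Proof of Theorem 3

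Let $\mathcal I=\{t:T/2\le t<T\}$. Write $\bar G_t$ for the unedited gradient of batch $t$ evaluated at $\theta^\dagger$. These vectors are i.i.d. whatever the attacker does. On the event in Definition 2, for $t\in\mathcal I$,

$$G_t=\bar G_t+\Delta_t+O(\delta),\qquad \Delta_t=\frac1m\sum_j(a_{t,j}-1)\big(f(\theta^\dagger,z_{t,j})-g\big).$$

The budget places $\Delta_t$ in the ellipsoid $\mathcal E=\{\Sigma^{1/2}v:\|v\|\le2Kk/m\}$. The laws of large numbers used below hold with probability tending to one as $\eta\to0$. They can therefore be combined with this event, which has probability at least $1/2$.

**(a)** Fix $i$ and write $b=b_i$. Apply the one-dimensional Gaussian coupling independently to each clean batch. For $t\in\mathcal I$ we get

$$\big|\sqrt m\,G_{t,i}/\sigma_i-(b+Y_t)\big|\le D_t:=2K\alpha+C'\delta+|E_t|.$$

Here the pairs $(Y_t,E_t)$ are i.i.d., $Y_t$ is standard normal, and $\|E_t\|_{L^2}\le C/\sqrt m\le C\alpha$. The constant $C'$ does not depend on $\eta$ or $\delta$.

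Extend the pairs to all integer times, and let $\mathbf Y^t,\mathbf D^t$ denote the histories at time $t$. By (2), Adam's normalized update differs from $u_{\epsilon_i}(b+\mathbf Y^t)$ by at most $C\|\mathbf D^t\|_\beta/\|b+\mathbf Y^t\|_\beta$, apart from the effects of bias correction and the history before $\mathcal I$. The sum of those effects over $\mathcal I$ is bounded in probability, because they decay geometrically and gradients are bounded on $\Theta$.

The normalized updates over $\mathcal I$ sum to at most $2\delta/\eta=o(T)$ in absolute value. Apply the ergodic theorem, Cauchy–Schwarz and (4), and then let $\delta\to0$. This gives

$$|\mathbb Eu_{\epsilon_i}(b+\mathbf Y)|\le\frac{C\alpha}{1+|b|}. \tag{7}$$

By symmetry assume $b\ge0$, and put $\mathbf X=b+\mathbf Y$. Given all the absolute values, $\mathbf X_j$ has mean $|\mathbf X_j|\tanh(b|\mathbf X_j|)\ge0$. Keeping only $j=0$ in the numerator,

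$$\mathbb Eu_{\epsilon_i}(\mathbf X)\ge(1-\beta_1)\,\mathbb E\frac{|\mathbf X_0|\tanh(b|\mathbf X_0|)}{\|\mathbf X\|_\beta+1}.$$

The event $\{\mathbf Y_0\ge1,\ \|\mathbf Y\|_\beta\le4\}$ has probability at least $0.15-1/16>0$. On it, the fraction is at least $\frac15\tanh b\ge b/(5(1+b))$. Comparing with (7) gives $|b|\le C\alpha$, that is, $|g_i|/\sigma_i\le Ck/m$.

**(b)** Each of these optimizers has the form $\theta_{t+1}=\theta_t-\eta M_t/A_t$. On the event in Definition 2, every coordinate of $A_t$ is positive, nondecreasing and bounded. Summation by parts gives

$$\eta\sum_{t\in\mathcal I}M_t=\sum_{t\in\mathcal I}A_t(\theta_t-\theta_{t+1})=O(\delta).$$

The momentum recursion gives $\sum_{\mathcal I}G_t=\sum_{\mathcal I}M_t+O(1)$. So the average of $G_t$ over $\mathcal I$ tends to zero as $\eta\to0$. The average of $\bar G_t$ tends to $g$, and the average of $\Delta_t$ lies in $\mathcal E$. Hence $\operatorname{dist}(-g,\mathcal E)=O(\delta)$. As $\delta$ is arbitrary and $\mathcal E$ is closed and symmetric, $g\in\mathcal E$. □

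### A.6 Proofs of the Corollaries

**Corollary 1.** The per-sample gradient is $(p_\theta(x)-y)x$, where $p_\theta(x)\in(0,1)$ and $y\in\{0,1\}$. It is the same function at every point of $\theta_0+\mathcal V^\perp$, and its mean there is zero. The factor $p_\theta(x)-y$ never vanishes. A zero variance or a correlation of $\pm1$ would therefore make one feature a multiple of another. So Assumption 2 holds with the same $K,\chi$ on the whole subspace. Apply Theorem 2 or Theorem 1 to the segment from $\theta_0$ to $\theta^\dagger$. The updates of SGD lie in $\mathcal V$, which proves the last claim. □

**Corollary 2.** Put $\omega=H^{1/2}(\theta-\theta^\star)$, so that $R=1+\|\omega\|^2$. The gradient is $f=H^{1/2}\tilde f$ with $\tilde f=(\langle\omega,\tilde x\rangle-\xi)\tilde x$, and $g=H^{1/2}\omega$. For a unit vector $v$ let $A=(\omega v^\top+v\omega^\top)/2$. Since $\mathbb E\tilde x_i^4=9/5$,

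$$\operatorname{Var}\langle v,\tilde f\rangle=1+2\|A\|_F^2-\tfrac65\textstyle\sum_iA_{ii}^2,\qquad \tfrac12\|\omega\|^2\le\|A\|_F^2\le\|\omega\|^2 .$$

It follows that $\frac25RH\preceq\Sigma\preceq2RH$ at every $\theta$. In particular $\frac25R\le\sigma_i^2\le2R$, so $\epsilon\le\sigma_i/\sqrt m$. Comparing $2\times2$ principal minors gives $1-\langle h_i,h_j\rangle^2\ge(1-H_{ij}^2)/25$. Also $\|\tilde f-\omega\|\le(3d+4)\sqrt R$, so $\|\zeta\|\le6d+8$. Thus Assumption 2 holds everywhere, with constants depending only on $d$.

For (a), suppose $\theta-\theta^\star$ lies in the span of eigenvectors with eigenvalue at most $\lambda$. Then $\|g\|^2\le\lambda R$, so $\max_i|g_i|/\sigma_i\le\sqrt{5\lambda/2}$. For $\lambda=c(k/m)^2$ with $c$ small, Theorem 1 applies to the segment from $\theta^\star$ to $\theta^\dagger$.

For (b), Theorem 3(a) gives $\lambda_{\min}(H)(R-1)\le\|g\|^2\le C_0(k/m)^2R$ at a captured target. If $\lambda_{\min}(H)\ge2C_0(k/m)^2$, then $R\le2$.

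For (c), Theorem 3(b) gives $(R-1)/(2R)\le g^\top\Sigma^{-1}g\le4K^2(k/m)^2$. If $k/m\le1/(4K)$, then $R\le2$, and hence $R\le1+16K^2(k/m)^2$. □
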